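# The Statistical Price of Multiple Inheritance in Hierarchical Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ontologies help prediction by letting a concept pool the evidence of related codes. Hierarchical Attention Propagation (HAP) does this by passing short vectors along the edges, and its theory concerns injectivity. We ask how much evidence actually arrives. Suppose the $N$ codes below a concept carry independent Gaussian observations of one effect. On a tree of constant height, scalar embeddings retain a constant fraction of this sample. We show that on a DAG of height $k$, one bottom-up round of the following two kinds retains only about $N^{1/k}$ observations in the worst case, even if it is designed for the given ontology.

For attention with data-independent, possibly random weights and width $w\ge2$, the optimal worst-case effective sample size is $\Theta(wk(N/w)^{1/k})$ whenever $(N/w)^{1/k}\ge 2$ is an integer. It falls to $\Theta(w\log(N/w))$ at unrestricted height. The hard ontologies for these bounds are exponentially large. For fixed $k$, ontologies of polynomial size already force an exponent arbitrarily close to $1/k$. This also holds for arbitrary Lipschitz updates with additive Gaussian noise, provided the width and the Lipschitz constant relative to the noise are $N^{o(1)}$.

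Finally, for binary observations and arbitrary $B$-bit embeddings, an exponentially large ontology of height two allows only the accuracy of $O((NB)^{2/3})$ observations.

## CCS CONCEPTS

• **Theory of computation** → **Machine learning theory**; • **Computing methodologies** → **Knowledge representation and reasoning**.

## KEYWORDS

ontology embedding, attention mechanism, multiple inheritance, effective sample size

## 1 INTRODUCTION

Most medical codes are too rare to be learned from their own records. An ontology says which codes are related, and therefore whose records can be pooled. Gram [5] uses this knowledge by letting each code attend directly to all of its ancestors. HAP, due to Zhang, King, Avidan and Chen [18], uses only the edges of the ontology, in a bottom-up round followed by a top-down round. Its authors prove that, with unique identifiers and injective updates, every embedding determines the whole ontology.

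Injectivity does not answer the question that motivated these models: **how many observations is an embedding worth?** We study its simplest form. The codes below a concept share one unknown effect, and the concept must estimate it. A single average is a sufficient statistic, and direct attention computes it. On a tree, propagation computes it as well.

Both models are defined on DAGs, however, and ontologies such as SNOMED-CT give a concept several parents. Suppose $m$ children each average $r$ codes, half of which are common to all of them. Any average of the children puts half its weight on the common codes. It is therefore worth at most $2r$ observations, however large $m$ is. A child could report the common and private halves separately, but its other parents need other divisions. The question is whether some short embedding can serve all parents at once.

In this paper we show that, in the models below, none can. Consider a concept of height $k$ with $N$ codes below it.

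- A randomized scheme of width $w+1$ pools at least $w+wk((N/w)^{1/k}-1)$ observations in expectation, on every DAG with $N\ge w$ (Theorem 2).
- Among attention schemes with data-independent weights, this is optimal in the worst case up to an absolute constant (Theorem 3). At unrestricted height and size, $N$ observations can be worth only $O(w\log N)$.
- For fixed $k$, the exponent $1/k$ is optimal on ontologies of polynomial size. It remains optimal for noisy Lipschitz networks whose width and Lipschitz constant are subpolynomial, even if they use negative or data-dependent weights (Theorem 6). For these networks a top-down round does not repair the loss (Corollary 7).
- With binary observations and no restriction on ontology size, a polynomial loss holds for every rule that outputs $N^{o(1)}$ bits (Theorem 8).

All rules may depend on the entire ontology, so training cannot avoid these bounds. The hard ontologies are constructed examples. We make no empirical claim about existing medical ontologies.

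## 2 PRELIMINARIES

### 2.1 Notations

An ontology is a finite DAG with edges from parents to children. Its leaves are the codes. We write $D(v)$ for the set of leaves below a node $v$, and $N(v)=|D(v)|$. The *height* of $v$ is the length of a longest path from $v$ to a leaf. In our layered constructions, leaves form level $0$, and the nodes of the highest level are called *top concepts*.

Each leaf $\ell$ has an independent noise variable $\xi_\ell\sim\mathcal N(0,1)$. To evaluate a concept $v$, we give the leaves the observations
$$X_\ell=\mu\,\mathbf 1\{\ell\in D(v)\}+\xi_\ell$$
and ask for an estimate of $\mu$. The direct average over $D(v)$ has variance $1/N(v)$.

### 2.2 Propagation schemes

A scheme sets $\mathbf h_\ell=X_\ell$ at the leaves and computes every other embedding $\mathbf h_z$ from the embeddings of the children of $z$. All parents of $z$ read the same $\mathbf h_z$. Reversing the edges gives the corresponding problem for a top-down round.

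Some restriction is necessary, because one exact real number can encode all the data. We consider three.

**Averaging schemes of width $w$.** Each of the $w$ coordinates of $\mathbf h_z$ is a convex combination of the children's coordinates, with weights that do not depend on the observations. Arithmetic is exact. Every coordinate then has the form $\sum_\ell a_\ell X_\ell$ for a probability vector $a$. The estimate is one of these coordinates, and the *effective sample size* is
$$\mathrm{eff}(v)=\max_{\text{coordinates of }\mathbf h_v}\|a\|^{-2}.$$
Writing $a(\Gamma)=\sum_{\ell\in\Gamma}a_\ell$, Cauchy–Schwarz gives
$$\|a\|^{-2}\le |\Gamma|/a(\Gamma)^2. \tag{1}$$

**Stable schemes with parameters $(w,\Lambda)$.** Here
$$\mathbf h_z=f_z\big((\mathbf h_c)_{c\text{ child of }z}\big)+\xi_z .$$
The $\xi_z\sim\mathcal N(0,I_w)$ are independent, and $f_z$ is any $\Lambda$-Lipschitz map for the Euclidean norms, with $\Lambda\ge1$. This allows signed weights, multi-layer perceptrons, and softmax attention with Lipschitz scores on clipped inputs. A smaller noise level $\sigma$ is covered by rescaling, with $\Lambda/\sigma$ in place of $\Lambda$.

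Any readout is allowed, so we let $\mathrm{eff}(v)$ be the Fisher information of $\mathbf h_v$ at $\mu=0$:
$$\mathrm{eff}(v)=\mathbb E\big[\mathbb E[S_v\mid \mathbf h_v]^2\big],\qquad S_v=\sum_{\ell\in D(v)}\xi_\ell. \tag{2}$$
By the Cramér–Rao inequality, every unbiased readout has variance at least $1/\mathrm{eff}(v)$ at $\mu=0$. Also, $\mathrm{eff}(v)\ge \mathrm{Cov}(S_v,Y)^2/\mathrm{Var}(Y)$ for each coordinate $Y$ of $\mathbf h_v$.

**$B$-bit schemes.** Each non-leaf embedding is an arbitrary function of the children's embeddings with at most $2^B$ values.

A scheme may use a public random seed that is independent of the data. We then average its performance over the seed. Our impossibility results bound the average over top concepts for every fixed seed, so they apply to randomized schemes too.

## 3 METHODOLOGY

We first describe *ranked pooling*, the scheme that attains our bounds. It carries $w$ individual observations and one running average. The individual observations let a node extend its average without counting a code twice.

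Rank the leaves uniformly at random, and let $R(z)$ be the $\min(w,N(z))$ best-ranked leaves of $D(z)$. This is Cohen's reachability sketch [6]. Every member of $R(z)$ belongs to $R(c)$ for some child $c$.

For each non-leaf $z$, fix a child $z^*$ that maximizes $N(z^*)$. Define the pooled sets by
$$A(\ell)=\{\ell\},\qquad A(z)=A(z^*)\cup\bigcup_{c\text{ child of }z}R(c).$$
The node $z$ copies $X_\ell$ from a child for each $\ell\in R(z)$. Its last coordinate is
$$Y_z=\frac{|A(z^*)|}{|A(z)|}\,Y_{z^*}+\frac1{|A(z)|}\sum_{\ell\in A(z)\setminus A(z^*)}X_\ell, \tag{3}$$
where $Y_\ell=X_\ell$. This is an averaging scheme of width $w+1$.

For the stable version, we replace each coefficient in (3) by its square root and use the children's noisy copies of the $X_\ell$. The copying rows of the update matrix are orthonormal, and the last row has norm one. Hence $\Lambda=\sqrt2$ suffices.

**Time complexity.** Once the weights are fixed, one round takes $O(w)$ operations per edge.

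## 4 THEORETICAL ANALYSIS

We start with trees, where little is lost.

**Proposition 1.** *On a tree, an averaging scheme of width one has $\mathrm{eff}(v)=N(v)$ at every node. A stable scheme with $w=\Lambda=1$ has $\mathrm{eff}(v)\ge N(v)/(k+1)$ at every node of height $k$.*

*Proof.* For averaging, give the child $c$ of $z$ the weight $N(c)/N(z)$. For the stable scheme, use the square root of this weight. By induction, $\mathrm{Cov}(S_v,\mathbf h_v)=\sqrt{N(v)}$ and $\mathrm{Var}(\mathbf h_v)\le k+1$. □

On a general DAG, ranked pooling gives the following guarantee.

**Theorem 2.** *Let $v$ have height at most $k$ and $N=N(v)\ge w$. The averaging version of ranked pooling satisfies*
$$\mathbb E\,\mathrm{eff}(v)\ \ge\ w+wk\big((N/w)^{1/k}-1\big)\ \ge\ w\big(1+\ln(N/w)\big).$$
*The stable version satisfies the same bounds divided by $2k$.*

*Proof.* Following the children $z^*$ from $v$ gives a path $v=v_t,\dots,v_0$ to a leaf, with $t\le k$. Put $N_j=N(v_j)$ and $M_j=\max(w,N_j)$.

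A leaf of $D(v_j)\setminus D(v_{j-1})$ lies below a child $c$ of $v_j$ with $N(c)\le N_{j-1}$. It belongs to $R(c)$, and hence to $A(v)$, with probability at least $w/M_{j-1}$. Therefore
$$\mathbb E|A(v)|\ \ge\ 1+\sum_{j=1}^t (N_j-N_{j-1})\frac{w}{M_{j-1}}\ =\ w+w\sum_{j=1}^t\Big(\frac{M_j}{M_{j-1}}-1\Big).$$
For the equality, the two $j$-th summands differ by $\min(w,N_j)-\min(w,N_{j-1})$, and these differences sum to $w-1$. The ratios $M_j/M_{j-1}$ have product $N/w$. Pad them with ones to $k$ terms and apply the AM–GM inequality. Since $\mathrm{eff}(v)\ge|A(v)|$, this proves the first bound. The second follows from $e^x\ge1+x$.

In the stable version, $\mathrm{Cov}(S_v,Y_v)=\sqrt{|A(v)|}$. Each pooled observation has picked up at most $k-1$ unit noises while being copied, and these noises are distinct for distinct leaves. The observations and their copying noise thus contribute at most $k$ to $\mathrm{Var}(Y_v)$. The noises in $Y_{v_1},\dots,Y_{v_t}$ contribute at most $k$ more. So $\mathrm{eff}(v)\ge|A(v)|/(2k)$. □

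Ranked pooling discards almost all the data. The next theorem shows that, in the worst case, every averaging scheme must do so.

**Theorem 3.** *Let $w,k\ge1$ and $\rho\ge2$ be integers, and put $N=w\rho^k$. There is an ontology whose top concepts have height $k$ and $N\le N(v)\le 2N$, on which every averaging scheme of width $w$ satisfies*
$$\operatorname*{avg}_{v\text{ top}}\ \mathrm{eff}(v)\le 4wk\,(N/w)^{1/k}.$$
*For $\rho=2$ the bound is $8w\log_2(N/w)$.*

*Proof.* **The ontology.** Let $M_j=w\rho^j$, and take $M_k+\sum_{j=1}^{k-1}(M_j-1)\le 2N$ leaves. A node of level $j\ge1$ is a tuple $(K_1,\dots,K_{j-1},U)$ of disjoint sets of leaves with $|K_i|=M_i-1$ and $|U|=M_j$. It has one child for each $\ell\in U$. That child is the leaf $\ell$ if $j=1$, and is $(K_1,\dots,K_{j-2},K_{j-1}\cup\{\ell\})$ otherwise.

A top concept is thus an ordered partition $v=(K_1,\dots,K_k)$ of the leaves. Its descendants of level $j<k$ are
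$$z_0(\ell)=\ell,\qquad z_j(\ell)=(K_1,\dots,K_{j-1},K_j\cup\{\ell\}),\qquad \ell\in K_{j+1}\cup\dots\cup K_k .$$

**Marking.** Fix a scheme. Each leaf marks itself. At a node $(K_1,\dots,K_{j-1},U)$, call $\ell\in U$ *eligible* if the child belonging to $\ell$ marks $\ell$. For each of its coordinates, the node marks one eligible leaf of largest weight in that coordinate, if an eligible leaf exists. A node marks at most $w$ leaves, and its marks do not depend on a choice of top concept.

For a top concept $v$, let $\Gamma$ consist of those $\ell\in K_j$, over all $j$, that are marked by $z_{j-1}(\ell)$. Choose $v$ uniformly, and then $\ell\in K_j$ uniformly, where $j\ge2$. Given the node $z_{j-1}(\ell)$, the leaf $\ell$ is uniform in that node's last set, which has size $M_{j-1}$. So $\ell$ is marked with probability at most $w/M_{j-1}$, and
$$\mathbb E_v|\Gamma|\le M_1+\sum_{j=2}^k M_j\frac{w}{M_{j-1}}=wk\rho. \tag{4}$$

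**Half of the weight lies on $\Gamma$.** Write $L_j=K_1\cup\dots\cup K_j$. We claim that every coordinate $a$ of $z_j(\ell)$ satisfies
$$a(L_j\setminus\Gamma)+a_\ell\,\mathbf 1\{z_j(\ell)\text{ does not mark }\ell\}\ \le\ a(L_j\cap\Gamma). \tag{5}$$
For $j=0$, both sides vanish. For $j\ge1$, each leaf of $U=K_j\cup\{\ell\}$ lies below exactly one child. Taking the convex combination of the children's inequalities gives
$$a(L_{j-1}\setminus\Gamma)+a(\text{ineligible leaves of }U)\le a(L_{j-1}\cap\Gamma). \tag{6}$$
A leaf of $K_j$ is eligible exactly when it lies in $\Gamma$. So (6) implies (5), unless $\ell$ is eligible and unmarked. In that case this coordinate marked another eligible leaf, which lies in $K_j\cap\Gamma$ and has weight at least $a_\ell$. Adding $a_\ell\le a(K_j\cap\Gamma)$ to (6) proves (5).

Inequality (6) also holds at $v$, with $j=k$ and $U=K_k$, where it gives $a(\Gamma)\ge1/2$. By (1), $\mathrm{eff}(v)\le4|\Gamma|$. Now apply (4). □

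For $w\ge2$, Theorem 2 with $w-1$ individual coordinates gives at least $wk\rho/4$. The two bounds therefore agree within a factor of $16$.

Theorem 3 uses exponentially many concepts, and its proof needs nonnegative, data-independent weights. We now treat ontologies of polynomial size and nonlinear networks. The idea is to hide a change of $\mu$ by a small change in the noise at a few shared nodes. The following lemma prices such a change. It is a finite-dimensional form of Bismut's integration by parts [3].

**Lemma 4.** *In a stable scheme at $\mu=0$, let $\mathbf h$ be any tuple of embeddings. For each node $z$, let $u_z$ be a bounded vector that depends only on the noises strictly below $z$. Consider the direction that moves every $\xi_z$ at rate $u_z$, and every $\xi_\ell$ with $\ell\in D(v)$ at an additional rate $1$. If the derivative of $\mathbf h$ in this direction vanishes almost surely, then*
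$$\mathbb E\big[\mathbb E[S_v\mid\mathbf h]^2\big]\le\sum_z\mathbb E\|u_z\|^2 .$$

*Proof.* The embeddings have a joint density. By Rademacher's theorem, each $f_z$ is almost surely differentiable at its input, so the chain rule applies.

Let $\Psi=\psi(\mathbf h)$, where $\psi$ is smooth and compactly supported. By assumption,
$$\sum_{\ell\in D(v)}\partial_{\xi_\ell}\Psi+\sum_z\langle\nabla_{\xi_z}\Psi,u_z\rangle=0 .$$
The function $\Psi$ is Lipschitz in the noises, and $u_z$ does not depend on $\xi_z$. Gaussian integration by parts gives $\mathbb E[\Psi(S_v+W)]=0$, where $W=\sum_z\langle u_z,\xi_z\rangle$. Hence $\mathbb E[S_v\mid \mathbf h]=-\mathbb E[W\mid \mathbf h]$. When descendants are listed first, the terms of $W$ are martingale differences, so $\mathbb EW^2=\sum_z\mathbb E\|u_z\|^2$. □

Next we need a small family of ways to divide a node's children into shared and private ones. Let $q$ be even and let $p>q$ be prime. Put $\Omega=\mathbb F_p^q$ and $r=p^q$. Let $\mathcal P$ be the space of polynomials of degree less than $q$ on $\Omega$, and let $\mathcal P^*=\mathcal P\setminus\{0\}$. For $g\in\mathcal P$ and $i\in\Omega$, define
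$$\zeta_g(i)=1-p\,\mathbf 1\{g(i)=0\}.$$

**Lemma 5.** *For any vectors $(b_i)_{i\in\Omega}$ in a Euclidean space and a uniform $g\in\mathcal P^*$,*
$$\Big(\mathbb E\Big\|\sum_i\zeta_g(i)b_i\Big\|^q\Big)^{1/q}\le4p\sqrt q\,\Big(\sum_i\|b_i\|^2\Big)^{1/2}.$$

*Proof.* First let $g$ be uniform in $\mathcal P$. By interpolation, its values at any $q$ distinct points are independent and uniform. The $\zeta_g(i)$ are therefore $q$-wise independent, centered and bounded by $p$. The $q$-th power of the norm is a polynomial of degree $q$ in them, so its expectation is the same as under full independence.

Symmetrization costs a factor $2$. For independent random signs $\epsilon_i$, the Khintchine–Kahane inequality states that
$$\Big(\mathbb E\Big\|\sum\epsilon_ib_i\Big\|^q\Big)^{1/q}\le\sqrt{q-1}\,\Big(\sum\|b_i\|^2\Big)^{1/2}.$$
This gives the constant $2p\sqrt q$. Conditioning on $g\ne0$ costs at most another factor $2$. □

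We can now prove the main theorem.

**Theorem 6.** *For every $k\ge2$ and $0<\eta\le1$, there is a constant $C$ with the following property. For infinitely many $N$, there is an ontology with at most $N^C$ nodes, whose top concepts have height $k$ and $N/2\le N(v)\le N$, such that:*

*(a) every stable scheme satisfies $\operatorname{avg}_{v\text{ top}}\mathrm{eff}(v)\le C(w\Lambda^2)^{k-1}N^{1/k+\eta}$;*

*(b) every averaging scheme satisfies $\operatorname{avg}_{v\text{ top}}\mathrm{eff}(v)\le Cw^{k-1}N^{1/k+\eta}$.*

*Proof.* Fix an even $q\ge6k/\eta$. Take any prime $p>2kq$, and let $N=r^k=p^{qk}$.

**The ontology.** The leaves are the points of $\Omega^k$. A node of level $j$, for $1\le j\le k$, is a tuple
$$z=(\phi_1,g_1,\dots,\phi_{j-1},g_{j-1},\phi_j).$$
Here each $g_t$ lies in $\mathcal P^*$, and each $\phi_t:\Omega\to\Omega^{k-t}$ has all its coordinates in $\mathcal P$. The map $\phi_k$ is trivial.

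The node has one child $c_i(z)$ for each $i\in\Omega$. For $j=1$ it is the leaf $(i,\phi_1(i))$. For $j\ge2$ it is
$$c_i(z)=\big(\phi_1,g_1,\dots,g_{j-2},\ \phi_{j-1}+g_{j-1}\cdot(i,\phi_j(i))\big),$$
where $g\cdot y$ denotes the map $x\mapsto g(x)y$. The children are distinct because $g_{j-1}\neq0$. A node is described by a number of elements of $\mathbb F_p$ that depends only on $k$ and $q$. So there are at most $N^C$ nodes.

Fix a top concept $v=(\phi_1,g_1,\dots,g_{k-1},\phi_k)$. For $0\le j<k$ and $y\in\Omega^{k-j}$, define
$$z_0(y)=y,\qquad z_j(y)=(\phi_1,g_1,\dots,g_{j-1},\ \phi_j+g_j\cdot y).$$
The children of $v$ are the nodes $z_{k-1}(i)$ with $i\in\Omega$, and
$$c_i(z_j(y))=z_{j-1}\big(i,\ \phi_j(i)+g_j(i)y\big). \tag{7}$$
If $g_j(i)=0$, this child does not depend on $y$, and we call it *shared*.

On the remaining pairs $(i,y)$, the map in (7) is injective. By the Schwartz–Zippel bound, $g_j$ vanishes on at most a fraction $q/p$ of $\Omega$. Thus $N(v)\ge r^k(1-q/p)^{k-1}\ge N/2$.

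Translation preserves the uniform distribution of $\phi_j$. This gives two facts.

**(U1)** Let $v$ be uniform and $1\le j<k$. Conditionally on $\phi_{j+1},g_{j+1},\dots,\phi_k$, and for every $y$, the pair $(z_j(y),g_j)$ consists of a uniform node of level $j$ and an independent uniform element of $\mathcal P^*$.

**(U2)** If $z$ is uniform at level $j\ge2$, then for every $i$ the pair $(c_i(z),g_{j-1})$ is uniform in the same sense at level $j-1$.

By (U1), a node's identity says nothing about which of its children are shared.

**Part (a).** We work at $\mu=0$, where the law of the embeddings does not depend on $v$. Let $J_{z,i}$ be the Jacobian of $f_z$ with respect to its child $i$, evaluated at the actual input.

For a node $z$ of level $j<k$ and $g\in\mathcal P^*$, define $s(z,g)$ recursively. At a leaf it equals $1$, and the second argument is ignored. Otherwise,
$$s(z,g)=\sum_{i\in\Omega}\zeta_g(i)\,J_{z,i}\,s(c_i(z),g_{j-1}), \tag{8}$$
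where $g_{j-1}$ is read from the tuple $z$. This vector is bounded and depends only on noises strictly below $z$.

Let $\alpha_j$ be the $L^q$ norm of $\|s(z,g)\|$, taken over the noise and a uniform pair $(z,g)$ at level $j$. Given $z$ and the noise, the vectors $J_{z,i}\,s(c_i(z),g_{j-1})$ do not depend on $g$. The full Jacobian has $w$ rows and operator norm at most $\Lambda$, so $\sum_i\|J_{z,i}\|_F^2\le w\Lambda^2$. Hence
$$\sum_i\|J_{z,i}\,s(c_i(z),g_{j-1})\|^2\le w\Lambda^2\max_i\|s(c_i(z),g_{j-1})\|^2 .$$
By (U2), $\max_i\|s(c_i(z),g_{j-1})\|$ has $L^q$ norm at most $r^{1/q}\alpha_{j-1}=p\,\alpha_{j-1}$. Lemma 5 and $\alpha_0=1$ now give
$$\alpha_j\le\big(4p^2\Lambda\sqrt{qw}\big)^j. \tag{9}$$

Given $v$, choose the shifts
$$u_z=\begin{cases}-p\,s(z,g_j)& z\text{ is a shared node of level }j\le k-2,\\ -s(z,g_{k-1})& z\text{ is a child of }v,\\ 0&\text{otherwise.}\end{cases}$$
Differentiate in the direction of Lemma 4. We claim that every descendant $z=z_j(i,y)$ of $v$ with $j\le k-2$ has derivative
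$$\dot{\mathbf h}_z=\zeta_{g_{j+1}}(i)\,s(z,g_j).$$
Before its own shift $u_z$ is added, the derivative at $z$ is $s(z,g_j)$. At a leaf this is the additional rate $1$. At higher levels it follows from the induction hypothesis, (7) and (8). By (7), the descendant $z$ is shared exactly when $g_{j+1}(i)=0$, and then its shift multiplies the derivative by $1-p$. This proves the claim.

At a child of $v$, the same computation gives $s(z,g_{k-1})$, which the shift cancels. Therefore $\dot{\mathbf h}_v=0$, and Lemma 4 applies.

A uniform polynomial in $\mathcal P^*$ has at most $r/p$ zeros on average. By (U1) and (9),
$$\operatorname*{avg}_v\mathrm{eff}(v)\le\sum_{j=0}^{k-2}\frac rp\,p^2\alpha_j^2+r\alpha_{k-1}^2\le kpr\,(16qp^4w\Lambda^2)^{k-1}.$$
Since $r=N^{1/k}$ and $p^{4k}=N^{4/q}\le N^\eta$, part (a) follows.

**Part (b).** We may assume $w\le N$, because $\mathrm{eff}(v)\le N$ always. Put $\tau=p^{-6k-2}/(64q)$. For a coordinate of a node $z$, let $\lambda_i$ be the total weight it gives to child $i$. Call that child *heavy* for the coordinate if $\lambda_i>\tau$, and *light* otherwise.

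Let $H(\ell)=\{\ell\}$. Let $H(z)$ be the union of the sets $H(c)$ over the children $c$ that are heavy for some coordinate of $z$. At level $j$ we have $|H(z)|\le(w/\tau)^j$.

Call $(z,g)$ *good* if every coordinate of $z$ satisfies $\sum_{i\text{ light}}\lambda_i\zeta_g(i)\le1/2$. Since $\sum_{i\text{ light}}\lambda_i^2\le\tau$, Lemma 5 and Markov's inequality show that a given coordinate fails with probability at most $(8p\sqrt{q\tau})^q=N^{-3}$. There are at most $N$ pairs $(z_j(y),g_j)$ with $1\le j<k$. By (U1), all of them are good for all but a fraction $1/N$ of the top concepts.

Fix such a $v$. Goodness implies that each coordinate of $z_j(y)$ gives weight at least $1/(2p)$ to children that are heavy or shared. Let $\Gamma$ be the union of the sets $H(z)$ over all shared nodes and all children of $v$. Then $|\Gamma|\le kr(w/\tau)^{k-1}$.

By induction, each coordinate of a descendant $z$ of level $j$ has weight at least $(2p)^{-j}$ on $\Gamma\cup H(z)$. Each coordinate of $v$ therefore has weight at least $(2p)^{1-k}$ on $\Gamma$. By (1),
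$$\mathrm{eff}(v)\le kr\,(256\,qw\,p^{6k+4})^{k-1}.$$
The exceptional top concepts add at most $1$ to the average. Finally, $p^{(6k+4)(k-1)}\le p^{6k^2}=N^{6k/q}\le N^\eta$. □

Theorems 2 and 6 identify the exponent $1/k$ whenever $k$ is fixed and $w\Lambda^2=N^{o(1)}$. HAP also has a root and a top-down round, in which each child of the root reads the root's embedding. This does not change the exponent.

**Corollary 7.** *In Theorem 6, the ontology can be given a single root whose children are the top concepts, so that the following holds after increasing $C$. For every stable scheme, the Fisher information of the pair $(\mathbf h_v,\mathbf h_{\rm root})$, averaged over the top concepts $v$, is at most $C(w\Lambda^2)^{k+1}N^{1/k+\eta}$.*

*Proof.* Let the ontology above have $n_0$ top concepts. Take $n_0N^2$ disjoint copies and add the root. Given $v$, use the shifts of part (a) in its copy.

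The derivative has norm at most $p$ at a leaf, and its maximum norm grows by a factor of at most $p\Lambda\sqrt r$ per level. At each top concept of that copy it is therefore at most $p^{k+1}r^{k/2}\Lambda^k\le N\Lambda^k$. In the other copies it is zero.

Choose $u_{\rm root}$ to cancel the root's derivative. Then $\|u_{\rm root}\|^2\le\|J\|_F^2\,n_0N^2\Lambda^{2k}$, where $J$ is the block of the root's Jacobian that belongs to this copy. The squared Frobenius norms of these blocks sum to at most $w\Lambda^2$. So the extra cost in Lemma 4 averages to at most $w\Lambda^{2k+2}$. □

Finally, we drop continuity and internal noise, which allows hashing, modular sums and exact cancellation. The observations are now independent $\pm1$ coins with mean either $\gamma$ or $-\gamma$, and the task is to decide which. Direct access to $n$ coins succeeds once $\gamma$ is a large multiple of $n^{-1/2}$. On a tree, exact counts of $O(\log N)$ bits achieve this with $n=N$.

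**Theorem 8.** *Let $m\ge2$ and $B\ge1$ be integers, and put $N=m^3B^2$. There is an ontology of height two whose top concepts have $N/2\le N(v)\le N$, with the following property. For every $B$-bit scheme and $0<\gamma<1$, consider the joint law of the embeddings of the children of $v$ under the two means $\pm\gamma$. The total variation distance between these laws, averaged over the top concepts, is at most*
$$8\big(\gamma\,(NB)^{1/3}\big)^{1/2}.$$

*Proof.* Put $r=(mB)^2$ and take the leaves $[r]\times\mathbb Z_m$. Level one has a node for each $\phi\in\mathbb Z_m^r$, with children $(i,\phi_i)$. A top concept is a pair $(\phi,T)$ with $T\subseteq[r]$ and $|T|\le r/2$. Its children are the nodes $\phi+y\mathbf 1_{[r]\setminus T}$ for $y\in\mathbb Z_m$. They share the leaves in the positions $T$, and their other leaves are private. Hence $N/2\le N(v)\le mr=N$.

We analyze a uniform $\phi$ and a uniform $T\subseteq[r]$. Restricting to $|T|\le r/2$ afterwards costs at most a factor $2$.

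Let $P_{a,b}$ be the law of the $m$ embeddings when the shared coins have mean $a$ and the private coins have mean $b$. Changing $a$ from $\gamma$ to $-\gamma$ affects at most $r$ coins. By the Bhattacharyya bound, it changes the law by at most $\sqrt{1-(1-\gamma^2)^r}\le\gamma\sqrt r$. Thus
$$\mathrm{TV}(P_{\gamma,\gamma},P_{-\gamma,-\gamma})\le2\gamma\sqrt r+\mathrm{TV}(P_{\gamma,-\gamma},P_{-\gamma,\gamma}). \tag{10}$$

To generate $P_{\gamma,-\gamma}$, put each $i\in T$ into a set $E$ with probability $\gamma$. Set the coins in $E$ to $+1$, and let the coins $x_U$ in $U=T\setminus E$ be fair. Given $(T,U,x_U)$, the children's embeddings are independent.

Define a reference law $Q$ by drawing $(U,x_U)$ in the same way and giving each child its own fair coins in all positions outside $U$. By convexity and additivity of relative entropy, $\mathrm{KL}(P_{\gamma,-\gamma}\|Q)$ is at most the sum of the children's expected conditional divergences.

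Consider the child with index $y$. Its name is uniform and independent of $T$, so we may fix the name and its rule $f$. Let $x$ be its input. Averaged over $T$, a position outside $U$ lies in $E$ or is private with odds $\gamma:1$. Its mean is then $1$ or $-\gamma$ respectively, so its coin is fair. The reference law of this child is therefore exactly the law of $f(x)$ given $(U,x_U)$. Its expected divergence is the mutual information $I(f(x);E\mid U,x_U)$.

Given $(U,x)$, a position $i\notin U$ lies in $E$ with probability $\kappa=2\gamma/(1+\gamma)$ if $x_i=1$, and never otherwise. We can thus write $E=\{i\in F:x_i=1\}$, where $F$ samples the positions outside $U$ at rate $\kappa$, independently of $x$. The coordinates of $x$ are independent, so conditioning on more of them can only increase the information between $f(x)$ and another coordinate. The chain rule gives
$$I(f(x);E\mid U,x_U)\le I(f(x);x_F\mid F,U,x_U)\le\kappa\,I(f(x);x\mid U,x_U)\le2\gamma B .$$

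By Pinsker's and Jensen's inequalities, $\mathrm{TV}(P_{\gamma,-\gamma},Q)$ averages to at most $\sqrt{\gamma mB}$. Exchanging the signs gives the same bound for $P_{-\gamma,\gamma}$, with the same $Q$.

Put $c=\gamma mB=\gamma(NB)^{1/3}$. Then (10) averages to at most $2c+2\sqrt c$, which is at most $4\sqrt c$ when $c\le1$. For $c>1$ there is nothing to prove. □

A constant advantage at every top concept thus requires $\gamma=\Omega((NB)^{-1/3})$. This is the accuracy of $O((NB)^{2/3})$ coins.

## 5 RELATED WORK

The closest work concerns social learning, where common predecessors confound the opinions that an agent observes. Eyster and Rabin [8] show that rational agents may need negative weights to undo this effect. Dasaratha and He [7] measure the accuracy of a Bayesian agent by an equivalent number of independent signals, as we do, and show that confounding can make that number very small. Kearns, Roth and Ryu [13] study learners on a DAG who pass on their own predictions. In these works, each agent's message is determined by its own objective. Our bounds allow vector messages designed jointly for the whole network.

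Communication lower bounds for distributed estimation [2, 4] usually give the machines independent samples. The idea that short messages respond mainly to each sender's marginal distribution comes from zero-rate multiterminal inference [11]. Our cancelling shifts use it at every level of a hierarchy. Hiding from a sender which of its inputs matter is familiar from lower bounds for matching [10], and the use of polynomials for limited independence is standard.

Ranked pooling builds on Cohen's sketches [6], and the logarithm in Theorem 2 comes from the same count of record ranks that appears there. Duplicate-insensitive aggregation is also well studied in sensor networks [14]. Find et al. [9] separate OR circuits from SUM circuits, which measures the cost of exact deduplication. Our task permits any estimate with small variance.

Over-squashing [1] and its analysis through Jacobians [16] describe how a small embedding fails to carry many distant inputs. In our task one number per concept is sufficient, and the difficulty comes from overlap. On trees, finite precision causes a different loss, which accumulates with depth [12, 17]. Flow attention [15] normalizes weights over the recipients of a message in order to distinguish a DAG from its computation tree. It addresses expressivity, while our bounds concern estimation.

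## 6 CONCLUSION

We have measured hierarchical propagation by the number of observations that it pools. Trees of constant height lose at most a constant factor. With multiple inheritance and fixed height $k$, the worst-case exponent is $1/k$, both for data-independent attention and for noisy Lipschitz networks with subpolynomial parameters. Ontologies of polynomial size come arbitrarily close to this exponent. For data-independent attention we also found the exact order, which is logarithmic at unrestricted height. Direct attention to all relatives can thus be far more accurate than propagation along edges.

We have not determined the optimal exponent for arbitrary $B$-bit schemes or for signed linear schemes in exact arithmetic. Repeated bottom-up and top-down rounds also remain open.

## REFERENCES

[1] U. Alon and E. Yahav. 2021. On the bottleneck of graph neural networks and its practical implications. In *ICLR*.

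[2] L. P. Barnes, Y. Han, and A. Özgür. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

[3] J.-M. Bismut. 1984. *Large Deviations and the Malliavin Calculus*. Birkhäuser.

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*.

[5] E. Choi, M. T. Bahadori, L. Song, W. F. Stewart, and J. Sun. 2017. GRAM: Graph-based attention model for healthcare representation learning. In *KDD*.

[6] E. Cohen. 1997. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences* 55.

[7] K. Dasaratha and K. He. 2019. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116.

[8] E. Eyster and M. Rabin. 2014. Extensive imitation is irrational and harmful. *Quarterly Journal of Economics* 129.

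[9] M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto, and J. H. Korhonen. 2016. Separating OR, SUM, and XOR circuits. *Journal of Computer and System Sciences* 82.

[10] A. Goel, M. Kapralov, and S. Khanna. 2012. On the communication and streaming complexity of maximum bipartite matching. In *SODA*.

[11] T. S. Han and S. Amari. 1998. Statistical inference under multiterminal data compression. *IEEE Transactions on Information Theory* 44.

[12] V. Jain, F. Koehler, J. Liu, and E. Mossel. 2019. Accuracy-memory tradeoffs and phase transitions in belief propagation. In *COLT*.

[13] M. Kearns, A. Roth, and E. Ryu. 2025. Networked information aggregation via machine learning. arXiv:2507.09683.

[14] S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson. 2004. Synopsis diffusion for robust aggregation in sensor networks. In *SenSys*.

[15] P. Plettenberg et al. 2025. Flow-attentional graph neural networks. arXiv:2506.06127.

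[16] J. Topping, F. Di Giovanni, B. P. Chamberlain, X. Dong, and M. M. Bronstein. 2022. Understanding over-squashing and bottlenecks on graphs via curvature. In *ICLR*.

[17] Y. Yang, P. Grover, and S. Kar. 2016. Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling. arXiv:1601.06224.

[18] M. Zhang, C. R. King, M. Avidan, and Y. Chen. 2020. Hierarchical attention propagation for healthcare representation learning. In *KDD*.
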